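\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\xd}{x^\dagger}

\title{The regularized neural network for monotone general variational inequalities converges exactly for gradient operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a general variational inequality GVI$(A,F,C)$ in a Hilbert space, where $(A,F)$ is a monotone couple of Lipschitz operators and $A$ is strongly monotone. Anh, Hai and Manh proved that a Tikhonov regularized neural network and its Euler scheme converge strongly when $A$ is linear and self-adjoint, and asked whether this restriction can be removed. We give a complete answer: either method converges for all admissible $F$ and $C$ if and only if $A$ is a gradient. The convergence proof needs neither their weak continuity nor their convexity hypothesis, and it allows a larger class of parameters. We then show that a network with one additional layer converges strongly for every $A$. It has an explicit discretization with constant step sizes, and a strongly convergent accelerated variant whose residual after $n$ evaluations has the optimal order $O(1/n)$.

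\medskip
\noindent\textbf{Keywords} General variational inequality $\cdot$ Monotone couple $\cdot$ Regularized neural network $\cdot$ Gradient operator $\cdot$ Strong convergence

\noindent\textbf{Mathematics Subject Classification} 47J20 $\cdot$ 49J40 $\cdot$ 65K15
\end{abstract}

\section{Introduction and Preliminaries}

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P$ is the metric projection onto $C$. Two operators $A,F:H\to H$ define the general variational inequality
\begin{equation}
\text{find } x^*\in H \text{ with } Fx^*\in C \text{ and } \ip{Ax^*}{y-Fx^*}\ge0\quad\forall y\in C. \tag*{GVI$(A,F,C)$}
\end{equation}
We write $\Sol(A,F,C)$ for its solution set. The couple $(A,F)$ is \emph{monotone} if $\ip{Ax-Ay}{Fx-Fy}\ge0$ for all $x,y$. It is \emph{strongly monotone} if the right-hand side can be replaced by $\gamma\|x-y\|^2$ with $\gamma>0$. Our standing hypotheses are the following.

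\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(A1)] $A$ is $\lambda$-strongly monotone and $L_A$-Lipschitz, and $F$ is $L_F$-Lipschitz;
\item[(A2)] $(A,F)$ is a monotone couple;
\item[(A3)] $\Sol(A,F,C)\neq\emptyset$.
\end{itemize}
\end{assumption}

The problem goes back to Noor \cite{Noor}. It contains the classical variational inequality ($F=I$) and the inverse one ($A=I$). With $F_\alpha:=F+\alpha I$, Anh, Hai and Manh \cite{AHM}, extending \cite{AH}, studied the regularized neural network
\begin{equation}\label{net}
\dot x(t)=P\big(F_{\alpha(t)}x(t)-\mu(t)Ax(t)\big)-F_{\alpha(t)}x(t),\qquad x(0)=x^0 .
\end{equation}
Their main result \cite[Theorem 3.2]{AHM} states that $x(t)$ converges strongly to a distinguished solution $\xd$. Besides Assumption \ref{ass}, it requires that $A$ be linear and self-adjoint, that $F$ be sequentially weak-to-weak continuous, that $A(\Sol(A,F,C))$ be convex, and that
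\begin{equation}\label{old}
\alpha\to0,\qquad \alpha\mu\to\infty,\qquad \dot\alpha/\alpha^2\to0,\qquad \int_0^\infty\alpha\,dt=\infty .
\end{equation}
An analogous statement for the Euler scheme is \cite[Theorem 4.1]{AHM}. That paper ends by asking whether the two theorems survive when $A$ is not linear and self-adjoint.

We know of no earlier answer, and the closest results are these. Xia and Wang \cite{XW} used a symmetry condition on Jacobians as a sufficient condition for stability of the unregularized network in $\mathbb R^n$. Nonlinear monotone couples are covered by He's implicit method \cite{He} and by the proximal methods of \cite{LDT,LMT}, which solve an auxiliary nonlinear problem at each step. The second-order dynamics of \cite{Tran} concern strongly monotone couples. For $A=I$ in $\mathbb R^n$, Smith, Alizadeh and Jalilzadeh \cite{SAJ} bound the smallest of the first $k$ residuals of the regularized Euler scheme by $O(k^{-1/4})$. For monotone inclusions, Halpern's iteration with iteratively computed resolvents reaches the order $1/k$ up to a logarithm \cite{Dia}.

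We prove that the operators $A$ for which the two theorems of \cite{AHM} hold are exactly the gradients, linear or not (Theorems \ref{suff}, \ref{nec} and \ref{euler}). For all other $A$ the method has to be changed, and we show that one more layer is enough (Theorems \ref{two}, \ref{twod} and \ref{rate}). Section 2 treats the regularized problems and gives a convergence principle. Section 3 deals with continuous time and Section 4 with discrete time. Section 5 contains two examples.

We call $A$ a \emph{gradient} if $A=\nabla\varphi$ for a Fr\'echet differentiable $\varphi:H\to\mathbb R$. A bounded linear operator is a gradient exactly when it is self-adjoint. If $A=\nabla\varphi$ satisfies (A1), integration along a segment gives
\begin{equation}\label{breg}
\tfrac\lambda2\|x-y\|^2\le\varphi(x)-\varphi(y)-\ip{Ay}{x-y}\le\tfrac{L_A}2\|x-y\|^2 .
\end{equation}
The middle term is the Bregman distance \cite{Breg}, familiar as a Lyapunov function in mirror descent.

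We use the following facts from \cite{BC}. A maximal monotone operator has a closed convex set of zeros, and its graph is sequentially closed in the weak$\times$strong topology. It stays maximal when a monotone Lipschitz operator $H\to H$ is added. If it is strongly monotone, it takes each value at exactly one point. In particular, a strongly monotone Lipschitz operator $H\to H$ is bijective.

For $\alpha\ge0$ and $\mu>0$ put
\[
R_\alpha x:=F_\alpha x-P(F_\alpha x-\mu Ax),\qquad G_\alpha:=F_\alpha+\mu A ,
\]
suppressing $\mu$ in the notation. For every $\mu$, the zeros of $R_\alpha$ are the solutions of GVI$(A,F_\alpha,C)$. We call $\|R_0x\|$ the \emph{residual} of $x$. Since $I-P$ is nonexpansive,
\begin{equation}\label{R0}
\|R_\alpha x-R_0x\|\le\alpha\|x\| .
\end{equation}
The first lemma is a two-parameter form of the inequality behind He's method \cite{He}.

\begin{lemma}\label{key}
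If $(A,F)$ is monotone, then for all $x,y\in H$ and $\alpha,\beta\ge0$,
\[
\ip{R_\alpha x-R_\beta y}{G_\alpha x-G_\beta y}\ge\|R_\alpha x-R_\beta y\|^2+\mu\ip{Ax-Ay}{\alpha x-\beta y}.
\]
\end{lemma}
\begin{proof}
Let $r=R_\alpha x-R_\beta y$, $d=F_\alpha x-F_\beta y$ and $u=\mu(Ax-Ay)$. The two arguments of $P$ differ by $d-u$, and their projections differ by $d-r$. Firm nonexpansiveness of $P$ gives $\ip{d-r}{r-u}\ge0$, that is, $\ip r{d+u}\ge\|r\|^2+\ip du$. Monotonicity of the couple gives $\ip du\ge\ip{\alpha x-\beta y}u$.
\end{proof}

The regularization parameters will satisfy one of two conditions.
\begin{itemize}
\item[(P)] $\alpha$ is positive and $C^1$, $\alpha(t)\to0$, $\int_0^\infty\alpha\,dt=\infty$, and $\limsup_{t\to\infty}\dot\alpha/\alpha\le0$.
\item[(P$'$)] $\alpha_k,h_k>0$, $\sup_kh_k<\infty$, $\alpha_k\to0$, $\sum_kh_k\alpha_k=\infty$, and $\limsup_{k\to\infty}\frac{\alpha_{k+1}-\alpha_k}{h_k\alpha_k}\le0$.
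\end{itemize}
In both, the last requirement is automatic for nonincreasing parameters. The \emph{discrete version} of a statement is obtained by replacing (P) by (P$'$), functions by sequences, and each derivative $\dot Z$ by $(Z^{k+1}-Z^k)/h_k$.

\begin{lemma}\label{gron}
Assume \textup{(P)}. Let $Z\ge0$ be locally absolutely continuous with $\dot Z\le\alpha\,(b(t)-cZ)$ for almost all large $t$, where $c>0$. Then $\limsup Z\le c^{-1}\limsup b$. The discrete version also holds.
\end{lemma}
\begin{proof}
Let $\bar b>\limsup b$. For large $t_0$ and $t\ge t_0$ we have $Z(t)-\bar b/c\le(Z(t_0)-\bar b/c)\exp(-c\int_{t_0}^t\alpha)$, and the right-hand side tends to $0$. In discrete time $ch_k\alpha_k<1$ eventually, and the exponential is replaced by $\prod(1-ch_k\alpha_k)$, which also tends to $0$.
\end{proof}

\section{Regularized general variational inequalities}

We first show that the convexity hypothesis of \cite{AHM} always holds and that weak continuity is not needed. After the substitution $u=Ax$, this is Browder's classical regularization argument \cite{Brow}.

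\begin{lemma}\label{path}
Let Assumption \ref{ass} hold. The set $\mathcal C:=A(\Sol(A,F,C))$ is closed and convex, and exactly one $\xd\in\Sol(A,F,C)$ satisfies
\begin{equation}\label{bvi}
\ip{\xd}{Ax^*-A\xd}\ge0\qquad\forall x^*\in\Sol(A,F,C).
\end{equation}
For each $\beta>0$, \textup{GVI}$(A,F_\beta,C)$ has a unique solution $x_\beta$. Moreover, $\|x_\beta-\xd\|\le(L_A/\lambda)\|\xd\|$, and $x_\beta\to\xd$ as $\beta\to0$.
\end{lemma}
\begin{proof}
The operator $A^{-1}$ is Lipschitz and strongly monotone, and $FA^{-1}$ is Lipschitz and monotone. Let $\psi(u):=\sup_{y\in C}\ip u{-y}$. Then $-w\in\partial\psi(u)$ if and only if $w\in C$ and $\ip u{y-w}\ge0$ for all $y\in C$. The operator $M:=FA^{-1}+\partial\psi$ is maximal monotone, and for $\beta\ge0$,
\[
x\in\Sol(A,F_\beta,C)\iff-\beta x\in M(Ax).
\]
Hence $\mathcal C=M^{-1}(0)$ is closed and convex. Condition \eqref{bvi} says that $A\xd$ solves the variational inequality for $A^{-1}$ on $\mathcal C$, which has a unique solution. Likewise, $Ax_\beta$ is the unique zero of $M+\beta A^{-1}$.

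For $x^*\in\Sol(A,F,C)$, monotonicity of $M$ gives
\begin{equation}\label{pathineq}
\ip{x_\beta}{Ax^*-Ax_\beta}\ge0,\qquad\text{and hence}\qquad\lambda\|x_\beta-x^*\|^2\le\ip{x^*}{Ax^*-Ax_\beta}.
\end{equation}
Taking $x^*=\xd$ proves the bound. Thus every sequence $\beta_n\to0$ has a subsequence along which $Ax_{\beta_n}\rightharpoonup u$ for some $u$. Since $\beta_nx_{\beta_n}\to0$, we have $u\in\mathcal C$. The second inequality in \eqref{pathineq}, with $x^*=A^{-1}u$, shows that $x_{\beta_n}\to A^{-1}u$ strongly along this subsequence. Passing to the limit in the first inequality gives $A^{-1}u=\xd$.
\end{proof}

The point $\xd$ is the solution selected in \cite{AHM}. From now on we write
\[
x_0:=\xd,\qquad Q_\beta(\alpha,x):=\ip{Ax-Ax_\beta}{\alpha x-\beta x_\beta}\quad(0\le\beta\le1).
\]
Initial points and iterates carry superscripts. The next lemma compares a trajectory with two fixed points of the path $\{x_\beta\}$, so that the moving point $x_{\alpha(t)}$ never has to be differentiated.

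\begin{lemma}\label{principle}
Let Assumption \ref{ass} and \textup{(P)} hold. Consider functions $x(t)\in H$ and $D(t)\ge0$, and locally absolutely continuous functions $W_\beta(t)\ge0$, $0\le\beta\le1$. Suppose that there are $K>0$ and $\omega(t)=o(\alpha(t))$ such that, for each $\beta$,
\begin{equation}\label{equiv}
\|x-\xd\|^2\le KW_0,\qquad W_0\le K(\|x-\xd\|^2+D),\qquad W_\beta\le K(1+W_0)
\end{equation}
for all $t$, and
\begin{equation}\label{diss}
\dot W_\beta\le-D-Q_\beta(\alpha,x)+\omega\,(1+W_0)
\end{equation}
for almost all large $t$. Then $x(t)\to\xd$ strongly. The discrete version also holds.
\end{lemma}
\begin{proof}
Put $c=\lambda/K$. We have $Q_0(\alpha,x)\ge\alpha\lambda\|x-\xd\|^2+\alpha\ip{Ax-A\xd}{\xd}$. Once $\alpha\lambda\le1$, it follows from \eqref{equiv} and \eqref{diss} that
\begin{equation}\label{W0}
\dot W_0\le-c\alpha W_0-\alpha\ip{Ax-A\xd}{\xd}+\omega(1+W_0).
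\end{equation}
The inner product is at most $L_A\|\xd\|\sqrt{KW_0}$ in absolute value. So eventually $\dot W_0\le\alpha(b-cW_0/2)$ with a constant $b$. By Lemma \ref{gron}, $W_0$ is bounded, and hence so are $x$ and $W_\beta$.

Fix $\beta\in(0,1]$. Now \eqref{diss} gives
\begin{equation}\label{Wb}
\dot W_\beta\le\beta\ip{Ax-Ax_\beta}{x_\beta}+O(\alpha).
\end{equation}
The inner products in \eqref{W0} and \eqref{Wb} nearly cancel:
\begin{align*}
\ip{Ax-Ax_\beta}{x_\beta}-\ip{Ax-A\xd}{\xd}
&=\ip{Ax-Ax_\beta}{x_\beta-\xd}+\ip{A\xd-Ax_\beta}{\xd}\\
&\le K_1\|x_\beta-\xd\|,
\end{align*}
where $K_1$ is independent of $t$ and $\beta$. Let $Z:=W_0+(\alpha/\beta)W_\beta$. Then $Z=W_0+o(1)$, and $\dot\alpha W_\beta\le o(\alpha)$ by (P). Therefore
\[
\dot Z\le\alpha\big(K_1\|x_\beta-\xd\|+o(1)-cZ\big).
\]
Lemma \ref{gron} yields $\limsup W_0\le c^{-1}K_1\|x_\beta-\xd\|$. Letting $\beta\to0$ and using Lemma \ref{path}, we get $W_0\to0$.

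In discrete time the only change is the product rule, which reads
\[
\alpha_{k+1}W_\beta^{k+1}-\alpha_kW_\beta^k=\alpha_k(W_\beta^{k+1}-W_\beta^k)+(\alpha_{k+1}-\alpha_k)W_\beta^{k+1}.
\]
The last term is at most $o(h_k\alpha_k)$ by (P$'$).
\end{proof}

\section{Regularized neural networks}

The right-hand sides of the systems in this section are continuous in $t$ and globally Lipschitz in the state, with constants bounded on bounded time intervals. Their solutions therefore exist and are unique, both forward and backward in time, and they depend continuously on the initial point.

\begin{theorem}\label{suff}
Let Assumption \ref{ass} hold and let $A$ be a gradient. Suppose that $\alpha$ satisfies \textup{(P)}, that $\mu$ is positive and continuous, and that $\alpha(t)\mu(t)\to\infty$. Then every solution of \eqref{net} converges strongly to $\xd$.
\end{theorem}
\begin{proof}
Let $A=\nabla\varphi$ and set
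\begin{equation}\label{Wdef}
W_\beta:=\varphi(x)-\varphi(x_\beta)-\ip{Ax_\beta}{x-x_\beta},\qquad D:=0 .
\end{equation}
Then \eqref{equiv} follows from \eqref{breg} and the boundedness of $\{x_\beta\}$. Put $d=F_\alpha x-F_\beta x_\beta$. Since $R_\beta x_\beta=0$ for every $\mu$, Lemma \ref{key} gives
\[
\mu\ip{R_\alpha x}{Ax-Ax_\beta}\ge\mu Q_\beta(\alpha,x)+\|R_\alpha x\|^2-\ip{R_\alpha x}d
\ge\mu Q_\beta(\alpha,x)+\tfrac12\|R_\alpha x\|^2-\tfrac12\|d\|^2 .
\]
As $F$ is Lipschitz and $\alpha$ is bounded, $\frac12\|d\|^2\le K_2(1+W_0)$ for a constant $K_2$. Thus
\begin{equation}\label{one}
-\ip{R_\alpha x}{Ax-Ax_\beta}+\frac1{2\mu}\|R_\alpha x\|^2\le-Q_\beta(\alpha,x)+\frac{K_2}\mu(1+W_0).
\end{equation}
Along \eqref{net} we have $\dot x=-R_\alpha x$, so the first term on the left equals $\dot W_\beta$. Hence \eqref{diss} holds with $\omega=K_2/\mu=o(\alpha)$, and Lemma \ref{principle} applies.
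\end{proof}

\begin{remark}
Conditions \eqref{old} imply (P), so Theorem \ref{suff} contains \cite[Theorem 3.2]{AHM}. It also admits $\alpha(t)=1/(1+t)$, which \eqref{old} excludes. For the flow $\dot u\in-Mu-\alpha u$ of a maximal monotone operator $M$, Cominetti, Peypouquet and Sorin \cite{CPS} had shown that $\dot\alpha/\alpha^2\to0$ can be replaced by bounded variation of $\alpha$.
\end{remark}

The class of gradients cannot be enlarged by a single operator, even if the couple is strongly monotone and only weak convergence is requested.

\begin{theorem}\label{nec}
Let $A:H\to H$ be strongly monotone and Lipschitz, but not a gradient, and let $C=\{0\}$. There is a Lipschitz operator $F$ with the following properties.
\begin{itemize}
\item[\textup{(i)}] The couple $(A,F)$ is strongly monotone and $\Sol(A,F,C)$ is a single point $p$. If $A$ is sequentially weak-to-weak continuous, so is $F$.
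\item[\textup{(ii)}] For all continuous $\mu>0$ and $\alpha\ge0$ with $\alpha(t)\to0$, there is a nonempty open set of initial points for which $p$ is not a weak cluster point of the solution of \eqref{net} as $t\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: a plane through the origin on which $A$ has nonzero curl.} Let
\[
\Gamma(x,y):=\int_0^1\ip{A(x+s(y-x))}{y-x}\,ds,\qquad\varphi(x):=\Gamma(0,x).
\]
If $\varphi(y)-\varphi(x)=\Gamma(x,y)$ for all $x,y$, then $|\varphi(y)-\varphi(x)-\ip{Ax}{y-x}|\le\frac{L_A}2\|y-x\|^2$, and $A=\nabla\varphi$. This is excluded. So the circulation of $A$ around some triangle with vertices $0,x,y$ is nonzero. The circulation around a degenerate triangle vanishes, so $E:=\operatorname{span}\{x,y\}$ has dimension two.

Let $\Pi$ be the orthogonal projection onto $E$, and let $a:=\Pi A|_E$. The field $a$ is Lipschitz and $\lambda$-strongly monotone, and it has the same circulation. By Rademacher's theorem it is differentiable almost everywhere. Green's formula extends to Lipschitz fields by mollification, so the curl of $a$ is nonzero on a set of positive measure. Choose $p\in E$ at which $B:=a'(p)$ exists and is not symmetric.

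\emph{Step 2: the operator $F$.} In an orthonormal basis of $E$, the two rotations $J$ of $E$ by a right angle satisfy $\operatorname{tr}(JB)=\pm(B_{12}-B_{21})\ne0$. Choose the one with positive trace. Since $\ip{B\xi}\xi\ge\lambda\|\xi\|^2$, we also have $\det(JB)=\det B>0$. Both eigenvalues of $JB$ therefore have positive real part. Fix $\eta>0$ so small that the same is true of $\Lambda:=JB-\eta I$, and define
\begin{equation}\label{Fdef}
Fx:=\eta(x-p)-J\Pi(Ax-Ap).
\end{equation}
Since $J$ is skew-symmetric,
\[
\ip{Ax-Ay}{Fx-Fy}=\eta\ip{Ax-Ay}{x-y}\ge\eta\lambda\|x-y\|^2 .
\]
For $C=\{0\}$ the solutions are the zeros of $F$. We have $Fp=0$, and the last inequality excludes other zeros. The claim on weak continuity is clear from \eqref{Fdef}. This proves (i).

\emph{Step 3: a barrier around $p$.} The network is $\dot x=f(\alpha,x):=-Fx-\alpha x$, whatever $\mu$ is. The operator $S:=\int_0^\infty e^{-s\Lambda^*}e^{-s\Lambda}\,ds$ on $E$ is symmetric and positive definite, and $S\Lambda+\Lambda^*S=I$. Define the convex quadratic function
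\[
V(x):=\ip{S(\Pi x-p)}{\Pi x-p},\qquad x\in H .
\]
For $\xi\in E$ we have $f(0,p+\xi)=\Lambda\xi+o(\|\xi\|)$, so
\[
\ip{\nabla V(p+\xi)}{f(0,p+\xi)}=\|\xi\|^2+o(\|\xi\|^2).
\]
Fix $\delta>0$ so small that $\ip{\nabla V}{f(0,\cdot)}$ has a positive lower bound on $\{x\in E:\delta\le V(x)\le4\delta\}$. For $x\in H$ we have $\nabla V(x)=\nabla V(\Pi x)$ and $\|f(\alpha,x)-f(0,\Pi x)\|\le L_F\|x-\Pi x\|+\alpha\|x\|$. Hence there is $\nu>0$ such that
\begin{equation}\label{barrier}
\ip{\nabla V(x)}{f(\alpha,x)}>0\quad\text{whenever}\quad\delta\le V(x)\le4\delta,\ \ \|x-\Pi x\|\le\nu,\ \ 0\le\alpha\le\nu .
\end{equation}
Because $p\in E$, we also have
\begin{equation}\label{normal}
(I-\Pi)f(\alpha,x)=-(\eta+\alpha)(I-\Pi)x .
\end{equation}
The set
\[
\Omega:=\{x\in H:V(x)\ge\delta,\ \|x-\Pi x\|\le\nu\}
\]
is weakly closed, since $\Pi$ has finite rank. It does not contain $p$, and its interior meets $E$.

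Choose $t_0$ such that $\alpha(t)\le\nu$ for $t\ge t_0$, and suppose that $x(t_0)\in\Omega$. By \eqref{normal}, $\|x(t)-\Pi x(t)\|$ does not increase. By \eqref{barrier}, $V(x(t))$ has a positive derivative whenever it equals $\delta$. So $x(t)\in\Omega$ for all $t\ge t_0$. The initial points for which $x(t_0)\in\operatorname{int}\Omega$ form an open set. It is nonempty because the equation can be solved backward from $t_0$. This proves (ii).
\end{proof}

We now modify the network so that it works for every $A$. Fix a constant $\mu$ and put
\begin{equation}\label{const}
\mu>L_F/\lambda,\qquad m:=\mu\lambda-L_F,\qquad L:=\mu(L_A+\lambda).
\end{equation}
For $0\le\alpha\le m$, the operator $G_\alpha$ is $m$-strongly monotone and $L$-Lipschitz. As in He's method, we let the projection term move $z=G_0x$ rather than $x$. To avoid inverting $G_0$, a second layer makes $x$ follow $z$:
\begin{equation}\label{net2}
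\begin{cases}
\dot z=P(F_{\alpha(t)}x-\mu Ax)-F_{\alpha(t)}x,\\
\dot x=\kappa\,(z-Fx-\mu Ax).
\end{cases}
\end{equation}

\begin{theorem}\label{two}
Let Assumption \ref{ass}, \textup{(P)} and \eqref{const} hold, and let $\kappa\ge3/m$. Then $x(t)\to\xd$ strongly for every solution of \eqref{net2}.
\end{theorem}
\begin{proof}
Write $r=R_\alpha x$, $e=z-G_0x$ and $z_\beta=G_\beta x_\beta$, and set
\begin{equation}\label{Wtwo}
W_\beta:=\frac1{2\mu}\big(\|z-z_\beta\|^2+\|e\|^2\big),\qquad D:=\frac1\mu\|e\|^2 .
\end{equation}
The set $\{z_\beta:0\le\beta\le1\}$ is bounded, and
\[
m\|x-\xd\|-\|e\|\le\|z-z_0\|\le L\|x-\xd\|+\|e\| .
\]
So \eqref{equiv} holds. Since $z-z_\beta=(G_\alpha x-G_\beta x_\beta)+e-\alpha x$, Lemma \ref{key} gives
\begin{equation}\label{zineq}
-\ip r{z-z_\beta}\le-\mu Q_\beta(\alpha,x)-\|r\|^2+\|r\|\big(\|e\|+\alpha\|x\|\big).
\end{equation}
The function $g(t)=G_0x(t)$ is locally Lipschitz, hence differentiable almost everywhere. Strong monotonicity gives $\ip{\dot g}{\dot x}\ge m\|\dot x\|^2$. As $\dot x=\kappa e$, this means $\ip{\dot g}e\ge\kappa m\|e\|^2\ge3\|e\|^2$. Using $\dot z=-r$ and $\dot e=-r-\dot g$, we find
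\begin{align*}
\mu\dot W_\beta&\le-\mu Q_\beta(\alpha,x)-\|r\|^2+2\|r\|\|e\|+\alpha\|r\|\|x\|-3\|e\|^2\\
&\le-\mu Q_\beta(\alpha,x)-\|e\|^2+\tfrac12\alpha^2\|x\|^2 .
\end{align*}
This gives \eqref{diss} with $\omega=O(\alpha^2)$, and Lemma \ref{principle} applies.
\end{proof}

\section{Discretization of the neural networks}

The Euler scheme for \eqref{net} is
\begin{equation}\label{eul}
x^{k+1}=x^k+h_k\big(P(F_{\alpha_k}x^k-\mu_kAx^k)-F_{\alpha_k}x^k\big).
\end{equation}

\begin{theorem}\label{euler}
Let $A$ be $\lambda$-strongly monotone and $L_A$-Lipschitz.
\begin{itemize}
\item[\textup{(i)}] Suppose that $A$ is a gradient, that Assumption \ref{ass} and \textup{(P$'$)} hold, that $\alpha_k\mu_k\to\infty$, and that $L_Ah_k\mu_k\le1$ for large $k$. Then every sequence \eqref{eul} converges strongly to $\xd$.
\item[\textup{(ii)}] Suppose that $A$ is not a gradient, and take $F$, $C$, $p$ from Theorem \ref{nec}. For all $\mu_k,h_k>0$ and $\alpha_k\ge0$ with $h_k\to0$ and $\alpha_k\to0$, there is a nonempty open set of initial points for which $p$ is not a weak cluster point of \eqref{eul}.
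\end{itemize}
\end{theorem}
\begin{proof}
(i) Evaluate \eqref{Wdef} at $x^k$. Let $r^k=R_{\alpha_k}x^k$ with $\mu=\mu_k$. By \eqref{breg},
\[
\frac{W_\beta^{k+1}-W_\beta^k}{h_k}\le-\ip{r^k}{Ax^k-Ax_\beta}+\frac{L_Ah_k}2\|r^k\|^2 .
\]
For large $k$ we have $L_Ah_k\le1/\mu_k$. So \eqref{one} gives the discrete version of \eqref{diss}, and Lemma \ref{principle} applies.

(ii) We use the notation of the proof of Theorem \ref{nec}. We claim that there is $\bar h>0$ such that $x^+:=x+hf(\alpha,x)\in\Omega$ whenever $x\in\Omega$, $0\le\alpha\le\nu$ and $0<h\le\bar h$.

If $\bar h(\eta+\nu)\le1$, then \eqref{normal} gives $\|x^+-\Pi x^+\|\le\nu$. If $V(x)\le4\delta$, then convexity of $V$ and \eqref{barrier} give $V(x^+)\ge V(x)\ge\delta$. Suppose that $V(x)>4\delta$. On $\Omega$ the quantity $1+\|x\|$ is at most a constant times $\sqrt{V(x)}$, so $\|f(\alpha,x)\|\le K_3\sqrt{V(x)}$ for a constant $K_3$. For $\bar h$ small enough,
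\[
\sqrt{V(x^+)}\ge\big(1-\bar hK_3\|S\|^{1/2}\big)\sqrt{V(x)}\ge\tfrac12\sqrt{V(x)}>\sqrt\delta .
\]
This proves the claim.

Choose $k_0$ such that $h_k\le\bar h$ and $\alpha_k\le\nu$ for $k\ge k_0$. The initial points with $x^{k_0}\in\operatorname{int}\Omega$ form an open set, and their iterates stay in $\Omega$ from $k_0$ on. It remains to see that this set is nonempty. On $E$, an Euler step has the form
\[
x\mapsto J\big[h\,a(x)+(1-h\eta-h\alpha)J^{-1}x\big]+\text{const},
\]
with a constant in $E$. As $J^{-1}$ is skew-symmetric, the bracket is Lipschitz and $h\lambda$-strongly monotone for every $h>0$. Each step therefore maps $E$ onto $E$, and $E$ meets $\operatorname{int}\Omega$.
\end{proof}

\begin{remark}
The parameters in \cite[Theorem 4.1]{AHM} satisfy $\alpha_k\to0$, $\sum h_k\alpha_k=\infty$, $\alpha_k\mu_k\to\infty$, $h_k\mu_k\to0$ and $|\alpha_{k+1}-\alpha_k|=o(h_k\alpha_k^2)$. They meet the requirements of both parts of Theorem \ref{euler}.
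\end{remark}

We turn to \eqref{net2}. For the rest of this section, Assumption \ref{ass} and \eqref{const} are in force, and the step sizes are constants:
\begin{equation}\label{steps}
\tau:=\frac m{L^2},\qquad0<h\le\frac{m^2}{10L^2}.
\end{equation}
In particular $h\le1/10$.

\begin{lemma}\label{track}
Let $G=G_\alpha$ with $0\le\alpha\le m$. Given $x,z,d\in H$, put $z^+=z-hd$ and $x^+=x+\tau(z^+-Gx)$. Then $e=z-Gx$ and $e^+=z^+-Gx^+$ satisfy
\[
\|e^+\|^2\le(1-5h)\|e\|^2+\tfrac h5\|d\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\varepsilon=m^2/L^2$ and $u=e-hd$. Then $e^+=u-(G(x+\tau u)-Gx)$, so $\|e^+\|^2\le(1-2\tau m+\tau^2L^2)\|u\|^2=(1-\varepsilon)\|u\|^2$. Young's inequality gives $\|u\|^2\le(1+\varepsilon/2)\|e\|^2+(1+2/\varepsilon)h^2\|d\|^2$. Hence $\|e^+\|^2\le(1-\varepsilon/2)\|e\|^2+(2h^2/\varepsilon)\|d\|^2$. Now use $\varepsilon\ge10h$.
\end{proof}

\begin{theorem}\label{twod}
Let \textup{(P$'$)} hold with $h_k\equiv h$. For any $x^0,z^0\in H$, define
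\[
z^{k+1}=z^k-hR_{\alpha_k}x^k,\qquad x^{k+1}=x^k+\tau(z^{k+1}-G_0x^k).
\]
Then $x^k\to\xd$ strongly.
\end{theorem}
\begin{proof}
Use \eqref{Wtwo}, and drop the index $k$ on the right-hand sides below. Expanding $\|z^{k+1}-z_\beta\|^2$ and applying \eqref{zineq} and Lemma \ref{track}, we get
\begin{align*}
\frac{2\mu}h(W_\beta^{k+1}-W_\beta^k)
&\le-2\mu Q_\beta(\alpha,x)-\big(\tfrac95-h\big)\|r\|^2+2\|r\|\|e\|+2\alpha\|r\|\|x\|-5\|e\|^2\\
&\le-2\mu Q_\beta(\alpha,x)-3\|e\|^2+\alpha^2\|x\|^2 .
\end{align*}
The second line uses $2\|r\|\|e\|\le\frac12\|r\|^2+2\|e\|^2$ and $2\alpha\|r\|\|x\|\le\|r\|^2+\alpha^2\|x\|^2$. The discrete version of Lemma \ref{principle} applies.
\end{proof}

To obtain a rate, we subtract a running average of the vectors $R_\alpha x^k$ in the first layer. This device, and the idea of comparing every iterate with the last one, come from the dual Halpern method of Yoon, Kim, Suh and Ryu \cite{YKSR}. Its stability under stochastic and absolute errors is studied in \cite{YL,Lee}. Here we show that it tolerates replacing $G_\alpha^{-1}$ by a single forward step.

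Given $\alpha\in[0,m]$, $N\ge1$ and $x^0\in H$, put $z^0=G_\alpha x^0$, $s^0=0$ and $\theta_k=(N-k+\frac1{2h})^{-1}$. For $k=0,\dots,N-1$, compute
\begin{equation}\label{acc}
\begin{cases}
d^k=R_\alpha x^k-s^k,\\
s^{k+1}=s^k+\theta_{k+1}d^k,\\
z^{k+1}=z^k-hd^k,\\
x^{k+1}=x^k+\tau(z^{k+1}-G_\alpha x^k).
\end{cases}
\end{equation}
Each step costs one evaluation of $A$, of $F$ and of $P$.

\begin{theorem}\label{rate}
Let Assumption \ref{ass}, \eqref{const} and \eqref{steps} hold.
\begin{itemize}
\item[\textup{(i)}] For every $x^*\in\Sol(A,F_\alpha,C)$, the output of \eqref{acc} satisfies
\[
\|R_\alpha x^N\|\le\frac{2L\|x^0-x^*\|}{hN}.
\]
\item[\textup{(ii)}] Let $N_0=\lceil4L^2/(hm^2)\rceil$, $N_j=2^jN_0$ and $\alpha_j=2^{-j}m$. Starting from any $w^0$, let $w^{j+1}$ be the output of \eqref{acc} with $(\alpha,N,x^0)=(\alpha_j,N_j,w^j)$. Let $n_j=N_0+\dots+N_{j-1}$ be the total number of steps that produce $w^j$. Then $w^j\to\xd$ strongly, and
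\[
\|R_0w^j\|\le\frac{K(\|w^0\|+\|\xd\|)}{n_j}\qquad(j\ge1),
\]
where $K$ depends only on $\lambda,L_A,L_F,\mu,h$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Write $G=G_\alpha$, $R=R_\alpha$ and $v=Rx^N$, and put
\[
\rho^k=Rx^k-v,\qquad\sigma^k=s^k-v,\qquad\zeta^k=z^k-Gx^N,\qquad e^k=z^k-Gx^k .
\]
For $\beta=\alpha$ the last term in Lemma \ref{key} is nonnegative. Since $Gx^k-Gx^N=\zeta^k-e^k$, that lemma gives
\begin{equation}\label{coco}
\ip{\rho^k}{\zeta^k}\ge\|\rho^k\|^2+\ip{\rho^k}{e^k},\qquad\ip v{Gx^N-Gx^*}\ge\|v\|^2 .
\end{equation}
Define
\[
U_k:=\ip{\sigma^k}{\zeta^k}+\frac h{2\theta_k}\|\sigma^k\|^2-\frac12\|\sigma^k\|^2-\frac{\theta_k}{2h}\|e^k\|^2 .
\]
Fix $k<N$. Drop the index $k$ from vectors, mark the index $k+1$ by $+$, and let $\theta=\theta_{k+1}$. Then
\[
\theta\le2h,\qquad\theta_k=\frac\theta{1+\theta},\qquad d=\rho-\sigma,\qquad\zeta^+=\zeta-hd,\qquad\sigma^+=\sigma+\theta d=(1-\theta)\sigma+\theta\rho .
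\]
We estimate the four parts of $U_{k+1}-(1-\theta)U_k$ in turn:
\begin{align*}
\ip{\sigma^+}{\zeta^+}-(1-\theta)\ip\sigma\zeta&=\theta\ip\rho\zeta-h\ip{\sigma^+}d,\\
\frac h{2\theta}\big(\|\sigma^+\|^2-(1-\theta^2)\|\sigma\|^2\big)&\ge h\ip{\sigma^+}d-\frac{h\theta}2\|d\|^2,\\
-\frac12\big(\|\sigma^+\|^2-(1-\theta)\|\sigma\|^2\big)&=-\frac\theta2\|\rho\|^2+\frac{\theta(1-\theta)}2\|d\|^2,\\
\frac\theta{2h}\Big(\frac{1-\theta}{1+\theta}\|e\|^2-\|e^+\|^2\Big)&\ge\frac\theta2\|e\|^2-\frac\theta{10}\|d\|^2 .
\end{align*}
The second line follows by expanding $\|\sigma\|^2=\|\sigma^+-\theta d\|^2$. The fourth follows from Lemma \ref{track} and $\frac{1-\theta}{1+\theta}\ge1-4h$. Adding the four lines and using \eqref{coco}, we obtain
\[
U_{k+1}-(1-\theta)U_k\ge\frac\theta2\|\rho+e\|^2+\frac\theta2\Big(\frac45-\theta-h\Big)\|d\|^2\ge0 .
\]
Since $\zeta^N=e^N$ and $\theta_N=2h$, we have $U_N=-\|\frac12\sigma^N-e^N\|^2\le0$. Backward induction gives $U_0\le0$. As $\sigma^0=-v$ and $e^0=0$, this reads
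\[
\Big(\frac{hN}2-\frac14\Big)\|v\|^2\le\ip v{Gx^0-Gx^N}.
\]
By \eqref{coco}, the right-hand side is at most $\ip v{Gx^0-Gx^*}-\|v\|^2$. Hence $\frac{hN}2\|v\|\le L\|x^0-x^*\|$.

(ii) Lemma \ref{key} with $\beta=\alpha>0$ and $y=x_\alpha$ gives $\mu\lambda\alpha\|x-x_\alpha\|\le L\|R_\alpha x\|$ for all $x$. We have $\mu\lambda\ge m$ and $\alpha_jN_j=mN_0$. So (i) yields
\[
\|w^{j+1}-x_{\alpha_j}\|\le\frac{2L^2}{hm^2N_0}\|w^j-x_{\alpha_j}\|\le\frac12\|w^j-x_{\alpha_j}\| ,
\]
and therefore
\[
\|w^{j+1}-\xd\|\le\tfrac12\|w^j-\xd\|+\tfrac32\|x_{\alpha_j}-\xd\| .
\]
By Lemma \ref{path}, $w^j\to\xd$ and $\|w^j-\xd\|\le\|w^0-\xd\|+3(L_A/\lambda)\|\xd\|$. Finally, \eqref{R0} and (i) give
\[
\|R_0w^{j+1}\|\le\frac1{N_j}\Big(\frac{2L}h\|w^j-x_{\alpha_j}\|+mN_0\|w^{j+1}\|\Big).
\]
The asserted bound follows because $n_{j+1}<2N_j$.
\end{proof}

\begin{remark}
The order $1/N$ cannot be improved. Park and Ryu \cite{PR} proved the following for spaces of sufficiently large dimension. For each deterministic method that starts at $x^0$ and evaluates an operator $N$ times, there is a nonexpansive $T$ with a fixed point $x^*\ne x^0$ such that the output $x$ satisfies $\|x-Tx\|\ge2\|x^0-x^*\|/(N+1)$. The data $A=I$, $F=I-T$, $C=\{0\}$ satisfy Assumption \ref{ass} with $\lambda=L_A=1$ and $L_F=2$, and they give $R_0=I-T$. We make no optimality claim for the constants.
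\end{remark}

\section{Examples}

\begin{example}
On $H=L^2(0,1)$ let $Ax=2x+|x|$. This is the gradient of $\varphi(x)=\int_0^1(x^2+\frac12x|x|)\,ds$, with $\lambda=1$ and $L_A=3$. It is nonlinear. It is not weak-to-weak continuous either, because $\sin(2\pi ns)\rightharpoonup0$ while $|\sin(2\pi ns)|\rightharpoonup2/\pi$.

Let $T$ be any monotone Lipschitz operator with a zero, and take $F=T\circ A$ and $C=\{0\}$. Assumption \ref{ass} holds. By Theorem \ref{suff}, the network \eqref{net} with $\alpha(t)=(1+t)^{-1}$ and $\mu(t)=(1+t)^2$ converges strongly. Neither this operator nor these parameters are covered by \cite{AHM}.
\end{example}

\begin{example}
An arbitrarily small asymmetry can make \eqref{net} blow up. Identify $\mathbb R^2$ with $\mathbb C$, fix $0<\varepsilon\le1$, and let
\[
Ax=(1+i\varepsilon)x,\qquad Fx=iAx,\qquad C=\{0\}.
\]
Then $\ip{Ax}{Fx}=0$ and the only solution is $0$. Every hypothesis of \cite{AHM} on the data holds except self-adjointness. The network is $\dot x=(\varepsilon-\alpha(t)-i)x$, so
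\[
|x(t)|=|x^0|\exp\Big(\varepsilon t-\int_0^t\alpha(s)\,ds\Big)\to\infty
\]
for every $x^0\ne0$ and every $\alpha$ tending to zero. On the same problem, Theorem \ref{two} shows that \eqref{net2} with $\mu=3$, $\kappa=2$ and $\alpha(t)=(1+t)^{-1}$ converges to $0$ from every initial point.
\end{example}

\section{Conclusions}

Among strongly monotone Lipschitz operators $A$, the gradients are exactly those for which the regularized network \eqref{net}, or its Euler scheme, solves every problem satisfying Assumption \ref{ass}. This settles the question of \cite{AHM}. With a second layer, Assumption \ref{ass} alone gives strong convergence to the same solution, and an explicit scheme attains the optimal order of the residual.

\medskip
\noindent\textbf{Open questions.} \emph{What is the best possible dependence on $L_A/\lambda$ in Theorem \ref{rate}? Can strong convergence to $\xd$ and an $O(1/k)$ residual be obtained together without restarts?}

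\end{document}
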